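\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[On global KKT conditions for ball constraints]{On global KKT conditions for ball constraints: two constraints force a finite-dimensional norm to be Euclidean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bednarczuk and Bruccola proved that, under Slater's condition and a rank condition, KKT conditions characterize the global minima of scalar QCQP problems in Hilbert spaces. This class includes nearest point problems, written with squared distances, whose constraints keep the point inside or outside given balls. We show that in finite dimensions the result for balls extends to no other norm. Every non-Euclidean finite-dimensional real normed space has a strictly feasible problem of this kind with two constraints, collinear centres and a positive duality gap. Neither smoothness nor strict convexity is assumed, and the number two is optimal. In infinite dimensions there are non-Hilbert spaces in which the underlying image set is always convex. However, its convexity for three constraints forces an inner product if the squared norm has a second order Fr\'echet expansion on a dense set.
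\end{abstract}
\maketitle

\section{Introduction}

Our aim is to find out how much of the Hilbert space structure is needed for KKT conditions to characterize global optimality under possibly nonconvex ball constraints.

Let $X\neq\{0\}$ be a real normed space. We consider the problem
\begin{equation}\label{BQ}\tag{B-QCQP}
\begin{split}
&\text{Minimize}_{x\in X}\ \ f_0(x):=\alpha_0\|x-z_0\|^2+c_0\\
&\text{s.t.}\ \ f_k(x):=\alpha_k\|x-z_k\|^2+c_k\le0,\quad k=1,\dots,m,
\end{split}
\end{equation}
with \emph{centres} $z_k\in X$ and $\alpha_k,c_k\in\R$. According to the sign of $\alpha_k$, a constraint keeps $x$ inside or outside a ball. If $f_0(x)=\|x-z_0\|^2$, we speak of a \emph{nearest point problem}. \emph{Slater's condition} means that some point satisfies all the constraints strictly.

Let $L(x,\gamma):=f_0(x)+\sum_{k=1}^m\gamma_kf_k(x)$. A feasible point $x^*$ satisfies the global KKT conditions if, for some $\gamma\in\R^m_+$,
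\begin{equation}\label{kkt}\tag{KKT}
\begin{split}
&(i)\ \ \ L(x^*,\gamma)\le L(x,\gamma)\quad\text{for all }x\in X,\\
&(ii)\ \ \gamma_kf_k(x^*)=0,\quad k=1,\dots,m.
\end{split}
\end{equation}
In a Hilbert space, $(i)$ says that $L(\cdot,\gamma)$ is convex and stationary at $x^*$. In a general normed space we do not require convexity of $L(\cdot,\gamma)$, which makes our negative results stronger. Conditions \eqref{kkt} imply that $x^*$ is a global minimizer. They also imply that the \emph{duality gap}, the optimal value minus $\sup_{\gamma\ge0}\inf_xL(x,\gamma)$, is zero.

Following Jeyakumar, Lee and Li \cite{JLL}, Bednarczuk and Bruccola \cite{BB} derive the necessity of \eqref{kkt} from the convexity of the generalized image set
\begin{equation}\label{GIS}\tag{GIS}
\Omega_0:=\{(f_0(x),\dots,f_m(x))\mid x\in X\}+\operatorname{int}\R^{m+1}_+ .
\end{equation}
In a Hilbert space, \eqref{BQ} is a \emph{scalar QCQP} in their terminology. By \cite[Theorem 11]{BB}, $\Omega_0$ is then convex whenever the centres do not span the space. In particular, from dimension two on, any number of constraints with collinear centres is allowed. The paper \cite{BB} ends by asking for the largest class of QCQP problems with a KKT characterization. We study a variant of this question, in which the form of \eqref{BQ} is kept and the norm varies.

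\begin{definition}
The space $X$ has property $(P_m)$ if $\Omega_0$ is convex for every problem \eqref{BQ} with $m$ constraints.
\end{definition}

Our main result, Theorem \ref{rigid}, states that every finite-dimensional normed space which is not Euclidean contains a counterexample of the smallest possible size. It is a nearest point problem with two constraints and collinear centres, which satisfies Slater's condition and has a positive duality gap. This gives a complete classification (Theorem \ref{class}): if $\dim X=n<\infty$ and $m\ge1$, then
\[
(P_m)\ \text{holds}\quad\Longleftrightarrow\quad m=1,\ \text{ or }\ X\text{ is Euclidean and }m\le n .
\]

The Euclidean part of this statement is not new. Beck \cite{BeckBall} proved the convexity of the image for $m+1\le n$, and strong duality for $m\le n$ belongs to his theory of quadratic matrix programming \cite{BeckQMP}. The case $m=1$ reduces to the S-Lemma, see \cite{PT}. Further sufficient conditions for hidden convexity and exactness are given in \cite{WK,Huy,Ng}. All these results concern quadratic polynomials.

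Optimization problems with three points have been used before to characterize inner product spaces, see Chelidze \cite{Ch}, Mendoza and Pakhrou \cite{MP} and Pakhrou \cite{Pa}. There the problem is convex, and the hypothesis prescribes where its solution lies. Our hypothesis says nothing about the position of solutions, and it holds automatically for convex problems. We do not know of an earlier characterization by duality.

The difficulty of Theorem \ref{rigid} is that the norm is arbitrary. Its unit sphere may have corners, flat pieces, and zero Gauss curvature almost everywhere. Moreover, the proof has to use the finite dimension, because Lyapunov's theorem gives $(P_m)$ for all $m$ in $L_2([0,1];Y)$, for every Banach space $Y$.

Section \ref{prelim} collects the tools and the positive results. Section \ref{convex} proves two almost everywhere estimates for general convex functions. Section \ref{finite} combines them with duality to prove the main theorems. Section \ref{infinite} treats spaces of arbitrary dimension. There we show that $(P_3)$ forces an inner product if the squared norm has a second order Fr\'echet expansion on a dense set, and that a Banach space with $(P_m)$ for all $m$ contains $\ell_2$.

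\section{Preliminaries}\label{prelim}

We write $q(x):=\|x\|^2$. A norm is \emph{Euclidean} if it comes from an inner product. For this it suffices that
\begin{equation}\label{para}
q(x+a)+q(x-a)\ge 2q(x)+2q(a)\quad\text{for all }x,a\in X.
\end{equation}
Indeed, \eqref{para} for the pair $(x+a,x-a)$ is the reverse inequality, so the theorem of Jordan and von Neumann \cite{JvN} applies.

On $\R^n$, $|\cdot|$ is the standard Euclidean norm, $B_r:=\{x\mid |x|\le r\}$, and $\vol$ is Lebesgue measure. We use two classical facts, see \cite{Sch}. By John's theorem, for every convex body $S$ there are affine coordinates in which $B_1\subset S\subset B_n$. We call them \emph{normalized} for $S$. Next, the centroid $c$ of a nonempty compact convex set $C\subset\R^n$ satisfies
\begin{equation}\label{centroid}
c\in\tfrac1{n+1}x+\tfrac n{n+1}C\quad\text{for all }x\in C.
\end{equation}

\subsection{Convexity of (GIS), separation}

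By its definition, $\Omega_0$ is convex if and only if for all $v,w\in X$, $\mu\in(0,1)$ and $\delta>0$ there is $y\in X$ with
\begin{equation}\label{mix}
f_k(y)\le(1-\mu)f_k(v)+\mu f_k(w)+\delta,\quad k=0,\dots,m .
\end{equation}
The next lemma is the separation argument of \cite[Theorems 7 and 8]{BB}, which does not use the inner product.

\begin{lemma}\label{sep}
If $\Omega_0$ is convex and Slater's condition holds, then every global minimizer $x^*$ of \eqref{BQ} satisfies \eqref{kkt}.
\end{lemma}
\begin{proof}
The open convex set $\Omega_0$ does not contain $(f_0(x^*),0,\dots,0)$. Separation gives a nonzero $(\gamma_0,\dots,\gamma_m)\ge0$ with $\gamma_0(f_0(x)-f_0(x^*))+\sum_{k\ge1}\gamma_kf_k(x)\ge0$ on $X$. Slater's condition forces $\gamma_0>0$, so we may take $\gamma_0=1$. Putting $x=x^*$ gives $(ii)$, and $(i)$ follows.
\end{proof}

\begin{lemma}\label{positive}
The Euclidean space $\R^n$ has $(P_m)$ for $m\le n$. Every normed space has $(P_1)$.
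\end{lemma}
\begin{proof}
Let $m\le n$, $\bar x\in\R^n$ and $s\ge0$. We claim that some $y\in\R^n$ satisfies
\begin{equation}\label{euclid}
\alpha_k|y-z_k|^2\le\alpha_k(|\bar x-z_k|^2+s),\quad k=0,\dots,m.
\end{equation}
We may assume that $m=n$ and all $\alpha_k\ne0$. The linear map
$(d,\tau)\mapsto(\alpha_k(\tau-2\langle z_k,d\rangle))_{k=0}^n$ on $\R^{n+1}$
sends some $(d,\tau)$ with $d\neq0$ into $-\R^{n+1}_+$. Indeed, if the map is singular, any nonzero vector of its kernel will do. Otherwise the preimage of $-\R^{n+1}_+$ has interior points. By the intermediate value theorem there is $t\ge0$ with $|\bar x+td|^2=|\bar x|^2+s+t\tau$. Then $y=\bar x+td$ satisfies \eqref{euclid}. The choice $\bar x=(1-\mu)v+\mu w$, $s=\mu(1-\mu)|v-w|^2$ gives \eqref{mix}.

In a general space, identify a line through $z_0,z_1$ isometrically with the first axis of the Euclidean plane. By the triangle inequality, the plane contains points with the same distances to $z_0,z_1$ as $v$ and $w$, respectively. Hence there are $\bar x\in\R$ and $s\ge0$ with
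\[
(1-\mu)q(v-z_k)+\mu q(w-z_k)=|\bar x-z_k|^2+s,\quad k=0,1 .
\]
Now \eqref{euclid} with $n=1$ provides the required $y$ on that line.
\end{proof}

\subsection{Faces and sections of convex functions}

Let $f:\R^n\to\R$ be convex and differentiable at $a$. Put
\begin{gather*}
\beta_a(y):=f(a+y)-f(a)-\langle\nabla f(a),y\rangle,\\
S_a(\eps):=\{x\mid\beta_a(x-a)\le\eps\},\qquad C_a:=S_a(0).
\end{gather*}
We call $S_a(\eps)$ a \emph{section} and $C_a$ the \emph{face} of $a$. If $f$ is differentiable at $b\in C_a$, then $\nabla f(b)=\nabla f(a)$, $C_b=C_a$ and $\beta_b(y)=\beta_a(b-a+y)$.

By Alexandrov's theorem \cite[Section 6.4]{EG}, for almost every $a$ there is a nonnegative quadratic form $Q_a$ with $\beta_a(y)=Q_a(y)+o(|y|^2)$. At such a point $C_a-a\subset\ker Q_a$. We write $\beta^f_a$ and $Q^f_a$ when the function has to be specified.

\begin{theorem}[Caravenna and Daneri \cite{CD}]\label{CDthm}
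In the disintegration of Lebesgue measure along the faces of a convex function on $\R^n$, almost every conditional measure is equivalent to the $k$-dimensional Hausdorff measure on its face, where $k$ is the dimension of that face. In particular, if $\vol Z=0$, then $C_a\setminus Z$ is dense in $C_a$ for almost every $a$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 10.8]{Ro}}]\label{Rthm}
If a sequence of finite convex functions on a relatively open convex subset of $\R^n$ has finite limits on a dense subset, then it converges locally uniformly to a finite convex function.
\end{theorem}

The following covering lemma is in the spirit of \cite{ELR,CG}.

\begin{lemma}\label{cover}
Let $\eps>0$, $\theta\in(0,1)$ and $\Lambda:=2(n+1)/\theta$. Let $G$ be a set of differentiability points of $f$ whose sections $S_a(\eps)$ lie in one bounded set. Then there are finitely many $a_i\in G$ and pairwise disjoint compact sets $S_i'\subset S_{a_i}(\eps)$ such that
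\[
\vol S_i'=(1-\theta)^n\vol S_{a_i}(\eps),\qquad \vol S_{a_i}(\Lambda\eps)\le\Lambda^n\vol S_{a_i}(\eps),
\]
and every $S_a(\eps)$, $a\in G$, is contained in some $S_{a_i}(\Lambda\eps)$.
\end{lemma}
\begin{proof}
Let $c_a$ be the centroid of $S_a(\eps)$ and let $S_a':=\theta c_a+(1-\theta)S_a(\eps)$. Since $f$ is Lipschitz on bounded sets, the volumes of the $S_a'$ are bounded away from zero. So there is a finite maximal disjoint family $S_i'=S_{a_i}'$. The volume inequality follows from $\beta_a(y/\Lambda)\le\beta_a(y)/\Lambda$.

Given $a\in G$, choose $b=a_i$ such that $S_a'$ meets $S_b'$. The affine function
\[
h(x):=\eps+\beta_b(x-b)-\beta_a(x-a)
\]
is nonnegative on $S_a(\eps)$ and is at most $2\eps$ at a point of $S_a'$. Hence $h(c_a)\le2\eps/\theta$. By \eqref{centroid}, $\beta_b(x-b)\le h(x)\le(n+1)h(c_a)\le\Lambda\eps$ for all $x\in S_a(\eps)$.
\end{proof}

\section{Second order estimates for general convex functions}\label{convex}

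Alexandrov's theorem says little about $\beta_a$ in the directions of $\ker Q_a$. The two lemmas of this section control these directions. Both proofs use the method of sliding paraboloids from elliptic regularity theory, see \cite{CC,Sa}.

\begin{lemma}\label{scales}
Let $f:\R^n\to\R$ be convex, with $f(x)/|x|\to\infty$ as $|x|\to\infty$. For almost every $a$ there is $K\ge1$ such that, for arbitrarily small $\eps>0$,
\begin{equation}\label{onescale}
\beta_a(y)\le\eps,\ \ |\lambda|\le1/K\quad\Longrightarrow\quad\beta_a(\lambda y)\le K\lambda^2\eps .
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be the set of differentiability points in a fixed ball. The sections $S_a(1)$, $a\in G$, lie in a ball $W$. Fix $r\in(0,1/3)$ and $\eps\in(0,1]$. Apply Lemma \ref{cover} with $\theta=1/2$ and put $T_i:=S_{a_i}(\Lambda\eps)$. Then $\sum_i\vol T_i\le(2\Lambda)^n\vol W$.

Work in coordinates normalized for $T=T_i$, and let $u:=\beta_{a_i}(\cdot-a_i)/(\Lambda\eps)$. Since $0\le u\le1$ on $T$ and $(1-r)T+B_r\subset T$, the subgradients of $u$ on $(1-r)T$ have norm at most $1/r$. Let $\tilde u$ be the supremum of the affine functions supporting $u$ at points of $(1-r)T$. It is convex and $1/r$-Lipschitz on $\R^n$, and it equals $u$ on $(1-r)T$.

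Put $M:=r^{-2}$. Let $\Gamma_i$ be the compact set of points $x$ which maximize $\tilde u-M|\cdot-v|^2$ for some $v\in(1-3r)T$. For such a pair $x,v$ and $p:=2M(x-v)$,
\begin{equation}\label{touch}
\tilde u(x+y)\le\tilde u(x)+\langle p,y\rangle+M|y|^2\quad\text{for all }y .
\end{equation}
Thus $p=\nabla\tilde u(x)$, so $|x-v|\le r/2$ and $x+B_r\subset(1-r)T$. Therefore
\begin{equation}\label{above}
\beta^u_x(y)\le M|y|^2\quad\text{for }x\in\Gamma_i,\ |y|\le r .
\end{equation}

Let $x',v',p'$ be a second such triple. Bound the left side of \eqref{touch} from below by $\tilde u(x')+\langle p',x+y-x'\rangle$ and take $y=(p'-p)/(2M)$. Adding the same inequality with the triples exchanged, we get $\langle p-p',x-x'\rangle\ge|p-p'|^2/(2M)$. Since $v=x-p/(2M)$, this implies $|v-v'|\le|x-x'|$. So a $1$-Lipschitz map takes $\Gamma_i$ onto $(1-3r)T$, and $\vol(T_i\setminus\Gamma_i)\le3nr\vol T_i$.

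In the original coordinates, the set $Z_\eps:=\bigcup_i(T_i\setminus\Gamma_i)$ thus has measure at most $3nr(2\Lambda)^n\vol W$. Let $a\in G\setminus Z_\eps$ and choose $i$ with $S_a(\eps)\subset T_i$. Then $a\in\Gamma_i$. Every $y$ with $\beta_a(y)\le\eps$ has $|y|\le2n$ in the coordinates normalized for $T_i$. So \eqref{above} gives \eqref{onescale} with $K=4n^2\Lambda/r^2$.

This $K$ does not depend on $\eps$. Hence a point of $G$ at which the conclusion fails lies in $Z_{1/j}$ for all large $j$. By Fatou's lemma, such points lie in a set of measure at most $3nr(2\Lambda)^n\vol W$. Let $r\to0$.
\end{proof}

In Section \ref{finite}, duality will turn \eqref{onescale} into an estimate at all scales, of the following kind.

\begin{definition}
Let $K\ge1$. A convex function has \emph{$K$-decay} at a differentiability point $a$ if
\begin{equation}\label{decay}
\beta_a(\lambda y)\le K\lambda^2\beta_a(y)\quad\text{for all }y\in\R^n,\ |\lambda|\le1/K .
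\end{equation}
\end{definition}

This property does not depend on the choice of affine coordinates.

\begin{lemma}\label{flat}
Let $f:\R^n\to\R$ be convex and let $K\ge1$. At almost every point $a$ at which $f$ has $K$-decay, $\beta_a$ vanishes on a neighbourhood of $0$ in $\ker Q_a$.
\end{lemma}
\begin{proof}
The functions
\[
\omega_j(a):=\max_{v\in\ker Q_a,\ |v|\le1/j}\beta_a(v)=\lim_{k\to\infty}\max_{|v|\le1/j}\big(\beta_a(v)-kQ_a(v)\big)
\]
are measurable. Suppose that the lemma fails. Then all the $\omega_j$ are positive on a bounded set of positive measure on which $Q_a$ exists and $K$-decay holds. Remove a sufficiently small subset for each $j$. We obtain a compact subset $G$ with $\vol G>0$ and
\begin{equation}\label{omega}
\inf_G\omega_j>0\quad\text{for every }j .
\end{equation}
Define $\theta$ by $(3n)^n(n+1)\theta=(1000nK^2)^{-n}$, and let $\Lambda$ be as in Lemma \ref{cover}. Fix $\delta>0$ with $\vol((G+B_\delta)\setminus G)\le\theta\Lambda^{-n}\vol G$. For an arbitrary $\eta>0$ put
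\[
g:=f+\eta|\cdot|^2,\qquad\eps:=\eta\delta^2 .
\]
The function $g$ has $K$-decay on $G$, and its sections satisfy $S_a(\eps)\subset a+B_\delta$.

\emph{Step 1: a section almost filled by $G$.}
Apply Lemma \ref{cover} to $g$. We have $\vol G\le\Lambda^n\sum_i\vol S_{a_i}(\eps)$, and so $\sum_i\vol(S_i'\setminus G)\le\theta\sum_i\vol S_{a_i}(\eps)$. Hence some section $S=S_a(\eps)$ of $g$, with $a\in G$, satisfies
\begin{equation}\label{dense}
\vol(S\setminus G)\le(n+1)\theta\vol S .
\end{equation}
In Steps 2 and 3 we use coordinates normalized for $S$. Let $u:=\beta^g_a(\cdot-a)/\eps$. Then $u(a)=0$, $0\le u\le1$ on $S$, and $u=1$ on the boundary of $S$.

\emph{Step 2: an upper bound at every $b\in G\cap S$.}
Let $b+y\in S$ and $\lambda=1/(2K)$. By \eqref{decay},
\[
\tfrac\lambda2\beta^u_b(y)\le\lambda\beta^u_b(y)-\beta^u_b(\lambda y)=\lambda u(b+y)+(1-\lambda)u(b)-u(b+\lambda y)\le1 .
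\]
So $\beta^u_b\le4K$ on $S-b$. For a unit vector $e$ we have $\pm e\in S$, and $se$ is the midpoint of $s(e-b)$ and $-s(-e-b)$. Convexity and \eqref{decay} now give
\begin{equation}\label{upper}
\beta^u_b(y)\le4K^2|y|^2\quad\text{for }|y|\le1/K .
\end{equation}
If $0<s\le1/(2K)$, $|x-b|\le s$ and $p'\in\partial u(x)$, then $s|p'-\nabla u(b)|\le\max_{B_{2s}}\beta^u_b$ by the subgradient inequality. Hence
\begin{equation}\label{osc}
|p'-\nabla u(b)|\le16K^2s .
\end{equation}

\emph{Step 3: a lower bound at some $b\in G\cap S$.}
Let $\kappa:=(4n)^{-2}$. For $|p|\le1/(8n)$, the function
\[
u(x)-\kappa|x-a|^2-\langle p,x-a\rangle
\]
vanishes at $a$ and is at least $1/2$ on the boundary of $S$. It therefore attains its minimum over $S$ at an interior point $x_p$, and $p+2\kappa(x_p-a)\in\partial u(x_p)$. We claim that some $x_p$ belongs to $G$.

For $x\in S\setminus G$ let $r_x:=\operatorname{dist}(x,G\cap S)\in(0,2n]$. The set $x+\frac{r_x}{3n}(S-x)$ lies both in $S\setminus G$ and in $x+B_{r_x}$. By Vitali's covering lemma, there is a countable disjoint family of these balls, with radii $r_j$, whose fivefold enlargements cover $S\setminus G$. By \eqref{dense},
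\[
\sum_jr_j^n\le(3n)^n(n+1)\theta=(1000nK^2)^{-n}.
\]
Each enlarged ball is contained in $b_j+B_{6r_j}$ for some $b_j\in G\cap S$, and $6r_j\le1/(2K)$. If $x_p\in b_j+B_{6r_j}$, then by \eqref{osc} the vector $p$ lies within distance $102K^2r_j$ of $\nabla u(b_j)-2\kappa(b_j-a)$. If no $x_p$ were in $G$, balls of radii $102K^2r_j$ would cover $B_{1/(8n)}$. This is impossible by comparison of volumes, since $102/1000<1/8$.

So $b:=x_p\in G$ for some $p$. The minimality of $x_p$ gives $Q^u_b(y)\ge\kappa|y|^2$ for all $y$.

\emph{Step 4: conclusion.}
The last inequality and \eqref{upper} give the coordinate-free implication
\[
Q^g_b(y)\le\kappa\eps/K^2\quad\Longrightarrow\quad\beta^g_b(y)\le4\eps .
\]
Return to the original coordinates. If $v\in\ker Q^f_b$ and $|v|\le\delta/(4nK)$, then $Q^g_b(v)=\eta|v|^2\le\kappa\eps/K^2$, and so $\beta^f_b(v)\le4\eta\delta^2$. Thus $\inf_G\omega_j\le4\eta\delta^2$ for $j\ge4nK/\delta$. Since $\delta$ does not depend on $\eta$, this contradicts \eqref{omega}.
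\end{proof}

\section{Global minima characterization for (B-QCQP) in finite dimensions}\label{finite}

In this section $X=(\R^n,\|\cdot\|)$, and $\beta_a$, $Q_a$, $C_a$ refer to $f=q$. We shall prove that the following assumption makes the norm Euclidean.

\begin{assumption}\label{nogap}
Every nearest point problem in $X$ which has two constraints and collinear centres, and satisfies Slater's condition, has zero duality gap.
\end{assumption}

For a differentiability point $a$ of $q$, put $\ell(y):=\langle\nabla q(a),y\rangle$ and
\begin{equation}\label{E}
E_y(t):=t\,\beta_a(y/t)=\frac{q(y+ta)-q(ta)}{t}-\ell(y),\qquad t\ne0 .
\end{equation}
Since $\beta_a$ is convex and $\beta_a(0)=0$, the function $E_y$ is convex and nonincreasing on $(0,\infty)$.

\begin{lemma}\label{three}
Let Assumption \ref{nogap} hold and let $q$ be differentiable at $a$. Let $t_0,t_1,t_2\ne0$, $\alpha_0=1$, $\alpha_1,\alpha_2\in\{-1,1\}$, $w\in X$ and $\mu\in(0,1)$. Then there is $y\in X$ such that
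\[
D(t):=\ell(y)+E_y(t)-\mu\big(\ell(w)+E_w(t)\big)
\]
satisfies $\alpha_kt_kD(t_k)\le0$ for $k=0,1,2$.
\end{lemma}
\begin{proof}
Put $r_k:=\alpha_k\big((1-\mu)q(t_ka)+\mu q(w+t_ka)\big)$. By \eqref{E}, we need $\alpha_kq(y+t_ka)\le r_k$ for $k=0,1,2$. For $\delta>0$ consider the problem
\[
\text{Minimize }q(x+t_0a)\quad\text{s.t.}\quad\alpha_kq(x+t_ka)-r_k-\delta\le0,\quad k=1,2 .
\]
Property $(P_1)$, applied to the two constraints, gives Slater's condition. For every $\gamma\ge0$,
\[
\inf_xL(x,\gamma)\le(1-\mu)L(0,\gamma)+\mu L(w,\gamma)\le r_0 .
\]
By Assumption \ref{nogap}, a minimizer $y_\delta$ satisfies $q(y_\delta+t_0a)\le r_0$. Let $y$ be a cluster point of $y_\delta$ as $\delta\to0$.
\end{proof}

We use Lemma \ref{three} twice. The first use corresponds to a nearest point outside two balls.

\begin{lemma}\label{allscales}
Under Assumption \ref{nogap}, at almost every point $a$ the function $q$ has $K$-decay for some integer $K=K(a)$.
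\end{lemma}
\begin{proof}
Let $a$ and $K$ be as in Lemma \ref{scales}. Let $w\in X$, $\lambda\in(0,1/K]$ and $\mu\in(0,1)$. For $T>0$, apply Lemma \ref{three} with $(t_0,t_1,t_2)=(1,-1/\lambda,T)$ and $\alpha_1=\alpha_2=-1$. We get $y_T$ with
\[
D(1)\le0,\qquad D(1)-D(T)\le0,\qquad D(-1/\lambda)-D(T)\le0 .
\]
The first inequality bounds $q(y_T+a)$, hence $y_T$, independently of $T$. By differentiability, $E_y(T)\to0$ as $T\to\infty$, uniformly for bounded $y$. So a cluster point $y$ of $y_T$ satisfies
\begin{equation}\label{transfer}
\beta_a(y)\le\mu\beta_a(w),\qquad\beta_a(-\lambda y)\ge\mu\beta_a(-\lambda w).
\end{equation}

Given $s>\beta_a(w)$, choose $\eps<s$ for which \eqref{onescale} holds, and take $\mu=\eps/s$. Then \eqref{transfer} gives $\beta_a(-\lambda w)\le K\lambda^2s$. Hence
\[
\beta_a(-\lambda w)\le K\lambda^2\beta_a(w)\quad\text{for all }w\in X,\ 0\le\lambda\le1/K .
\]
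For $0\le\lambda\le K^{-2}$, two applications of this inequality give
$\beta_a(\lambda w)\le K^3\lambda^2\beta_a(-w/K)\le K^2\lambda^2\beta_a(w)$.
So \eqref{decay} holds with any constant that is at least $K^2$.
\end{proof}

Let $R$ be the set of points $a\ne0$ such that $Q_a$ exists, $q$ has $K$-decay at $a$ for some $K$, and $\beta_a$ vanishes near $0$ in $\ker Q_a$. We call $a\in R$ \emph{regular} if $R\cap C_a$ is dense in $C_a$. In that case every point of $R\cap C_a$ is regular. Under Assumption \ref{nogap}, $R$ has full measure by Lemmas \ref{flat} and \ref{allscales}. Almost every point is then regular, by Theorem \ref{CDthm}.

The second use of Lemma \ref{three} corresponds to a nearest point inside one ball and outside another. It gives \eqref{para} up to a factor which measures how deep $a$ lies in its face.

\begin{lemma}\label{depth}
Let Assumption \ref{nogap} hold. Let $a$ be regular, and let $\rho\in(0,1]$ satisfy
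\begin{equation}\label{rho}
a\in\rho x+(1-\rho)C_a\quad\text{for all }x\in C_a .
\end{equation}
Then
\begin{equation}\label{weakpara}
q(x+a)+q(x-a)-2q(x)\ge2\rho\,q(a)\quad\text{for all }x\in X .
\end{equation}
\end{lemma}
\begin{proof}
Let $N:=\ker Q_a$ and $F:=C_a-a\subset N$. Let $F^\circ$ be the interior of $F$ in $N$, so that $0\in F^\circ$. The case $N=F^\circ=\{0\}$ is allowed. Letting $\lambda\to0$ in \eqref{decay}, we get
\begin{equation}\label{Qbeta}
Q_a\le K\beta_a .
\end{equation}

\emph{Step 1: the second order model along the face.}
Let $\mu\to0$ along the sequence $1/j$, $j\ge2$, and consider the convex functions
\[
\Phi_\mu(b,\xi):=\mu^{-1}\beta_a(b+\sqrt\mu\,\xi),\qquad(b,\xi)\in F^\circ\times N^\perp .
\]
If $a+b\in R$, then $\Phi_\mu(b,\xi)\to Q_{a+b}(\xi)$. Such $b$ are dense in $F^\circ$. By Theorem \ref{Rthm}, $\Phi_\mu$ converges locally uniformly to a finite convex function $\Phi$, and $\Phi(b,s\xi)=s^2\Phi(b,\xi)$ by continuity. By \eqref{Qbeta}, $\Phi(b,\xi)\ge Q_a(\xi)/K>0$ for $\xi\ne0$.

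For $\xi\ne0$, the function $\varphi_\xi(b):=1/\Phi(b,\xi)$ is concave on $F^\circ$, because
\[
\{(b,s)\mid0<s\le\varphi_\xi(b)\}=\{(b,s)\mid s>0,\ \Phi(b,s\xi)\le s\}
\]
is a convex set. Given $b\in F^\circ$, use \eqref{rho} to write $0=\rho b+(1-\rho)b'$ with $b'\in F$. For $0<s<1$ we have $sb,sb'\in F^\circ$, so $\varphi_\xi(0)\ge\rho\varphi_\xi(sb)$. Letting $s\to1$, we obtain
\begin{equation}\label{harnack}
\varphi_\xi(0)\ge\rho\,\varphi_\xi(b)\quad\text{for }b\in F^\circ .
\end{equation}

\emph{Step 2: passing to the model.}
Fix $w\in X$ and $t>0$, and put
\[
\Delta_1:=E_w(t)-E_w(t+1),\qquad\Delta_2:=E_w(t+1)-E_w(t+2).
\]
Apply Lemma \ref{three} with $t_k=t+k$, $\alpha_1=-1$ and $\alpha_2=1$. Then $D(t)\le D(t+1)$ and $D(t+2)\le D(t+1)$. So the resulting point $y=y_\mu$ satisfies
\begin{equation}\label{diffs}
E_y(t)-E_y(t+1)\le\mu\Delta_1,\qquad E_y(t+1)-E_y(t+2)\ge\mu\Delta_2 .
\end{equation}
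Let $T:=2Kt+1$. By \eqref{decay} with $\lambda=t/T$, we have $E_y(T)\le E_y(t)/2$. By convexity of $E_y$,
\[
\frac{E_y(t)}{2T}\le\frac{E_y(t)-E_y(T)}{T-t}\le E_y(t)-E_y(t+1)\le\mu\Delta_1 .
\]
Thus $\beta_a(y_\mu/t)=O(\mu)$. Write $y_\mu=b_\mu+\sqrt\mu\,\xi_\mu$ with $b_\mu\in N$ and $\xi_\mu\in N^\perp$. The $b_\mu$ are bounded because $\beta_a$ is coercive, and the $\xi_\mu$ are bounded by \eqref{Qbeta}. Along a subsequence, $b_\mu\to b$ and $\xi_\mu\to\xi$, with $b/t\in F$. For $s>t$ we have $b/s\in F^\circ$, and therefore
\[
\mu^{-1}E_{y_\mu}(s)=s\,\Phi_\mu(b_\mu/s,\xi_\mu/s)\longrightarrow E(s):=\Phi(b/s,\xi)/s .
\]
Since $E_{y_\mu}$ is nonincreasing, so is $E$, and \eqref{diffs} gives $E(s)-E(t+1)\le\Delta_1$ for all $s>t$. Hence $E(t):=\lim_{s\downarrow t}E(s)$ is finite, and
\begin{equation}\label{limitdiffs}
E(t)-E(t+1)\le\Delta_1,\qquad E(t+1)-E(t+2)\ge\Delta_2 .
\end{equation}

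\emph{Step 3: comparing the two differences.}
We claim that
\begin{equation}\label{ratio}
(t+2\rho)\Delta_2\le t\Delta_1 .
\end{equation}
If $\xi=0$, then $E=0$ and \eqref{limitdiffs} gives $\Delta_2\le0\le\Delta_1$, which suffices. Otherwise, put $\psi:=1/E$ on $[t,\infty)$. For $s>t$ we have $\psi(s)=s\varphi_\xi(b/s)$, so $\psi$ is concave. Since $\psi(s)/s\to\varphi_\xi(0)$ as $s\to\infty$, all its difference quotients are at least $\varphi_\xi(0)$. By \eqref{harnack}, $\varphi_\xi(0)\ge\rho\psi(t)/t$. Therefore $\psi(t+2)\ge(1+2\rho/t)\psi(t)$. Using concavity once more,
\begin{align*}
\Delta_2&\le\frac{\psi(t+2)-\psi(t+1)}{\psi(t+1)\psi(t+2)}\le\frac{\psi(t+1)-\psi(t)}{\psi(t+1)\psi(t+2)}\\
&=\frac{\psi(t)}{\psi(t+2)}\big(E(t)-E(t+1)\big)\le\frac t{t+2\rho}\,\Delta_1 .
\end{align*}

\emph{Step 4: sending the centres to infinity.}
Inequality \eqref{ratio} holds for all $w$ and all $t>0$. Take $w=x-(t+1)a$. By \eqref{E},
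\[
\Delta_1=q(a)+\frac{q(x-a)}t-\frac{q(x)}{t+1},\qquad\Delta_2=q(a)+\frac{q(x)}{t+1}-\frac{q(x+a)}{t+2}.
\]
Letting $t\to\infty$ in $2\rho\Delta_2\le t(\Delta_1-\Delta_2)$ gives \eqref{weakpara}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{rigid}
Let $X$ be a finite-dimensional real normed space whose norm is not Euclidean. Then there is a nearest point problem \eqref{BQ} in $X$, with two constraints and collinear centres, which satisfies Slater's condition and has a positive duality gap. This problem has global minimizers, and none of them satisfies \eqref{kkt}.
\end{theorem}
\begin{proof}
A feasible nearest point problem has minimizers by compactness, and \eqref{kkt} excludes a gap. So it suffices to show that Assumption \ref{nogap} implies \eqref{para}.

We first prove that $\ker Q_x=\{0\}$ at every regular point $x$. Suppose that $0\ne d\in\ker Q_x$. For $r\in(0,1)$ choose a regular point $a_0$ with $|a_0-d|<r$. Let $C:=C_{a_0}$, and let $c$ be its centroid. Since $q$ grows quadratically, $C$ lies in a bounded set independent of $r$. The set
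\[
(1-r)a_0+\tfrac r2c+\tfrac r2C
\]
is a subset of $C$ of the same dimension, so it contains a regular point $a$. We have $C_a=C$ and $|a-d|=O(r)$. By \eqref{centroid}, condition \eqref{rho} holds with $\rho=r/(2n+2)$.

Apply \eqref{weakpara} at the point $x/s$ and multiply by $s^2$. This gives $\beta_x(sa)+\beta_x(-sa)\ge2\rho s^2q(a)$. Dividing by $2s^2$ and letting $s\to0$, we get
\[
\frac r{2n+2}\,q(a)\le Q_x(a)=Q_x(a-d)=O(r^2).
\]
As $r\to0$, $q(a)\to q(d)>0$, which is a contradiction.

Thus $C_a=\{a\}$ for every regular $a$, and \eqref{rho} holds with $\rho=1$. By Lemma \ref{depth}, \eqref{para} holds for all $x$ and almost all $a$. By continuity it holds for all $a$.
\end{proof}

\begin{theorem}\label{class}
Let $X$ be a real normed space of finite dimension $n\ge1$, and let $m\ge1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $X$ has property $(P_m)$.
\item[(ii)] Under Slater's condition, \eqref{kkt} characterizes the global minimizers of every problem \eqref{BQ} with $m$ constraints.
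\item[(iii)] Statement (ii) holds for nearest point problems.
\item[(iv)] Either $m=1$, or the norm is Euclidean and $m\le n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas \ref{positive} and \ref{sep} give (iv)$\Rightarrow$(i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (iv) fails. Constraints may be repeated, so Theorem \ref{rigid} shows that (iii) fails if the norm is not Euclidean. It remains to consider Euclidean $\R^n$ with $m=n+1$.

Let $z_1,\dots,z_{n+1}$ be unit vectors which span $\R^n$ and have sum zero. Minimize $|x|^2$ subject to $2-|x-z_k|^2\le0$ for all $k$. Slater's condition holds. A feasible $x$ is nonzero, so $\langle x,z_k\rangle>0$ for some $k$, and $|x|^2\ge1+2\langle x,z_k\rangle>1$. The minimum is attained, so it exceeds $1$. On the other hand, $L(e,\gamma)+L(-e,\gamma)=2$ for every unit vector $e$ and every $\gamma$. Hence the duality gap is positive.
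\end{proof}

\begin{example}
Theorem \ref{rigid} is an existence result, but for particular norms a problem can be written down. In $\ell_\infty^n$, $n\ge2$, minimize $\|x\|^2$ subject to $2-\|x\pm e_1\|^2\le0$. A feasible point has $|x_1|\ge1+\sqrt2$ or $|x_j|\ge\sqrt2$ for some $j\ge2$. So the optimal value is $2$, attained at $\sqrt2e_2$. The dual value is at most $1$, because $L(e_1,\gamma)+L(-e_1,\gamma)=2$.
\end{example}

\begin{remark}
Changing the exponent does not restore convexity. Let $p\ge1$, $p\ne2$, and let the norm on $\R^n$ be arbitrary. Suppose that $\Omega_0$ is convex for all triples of functions $\pm\|x-z_k\|^p$. Take the centres $0,a,-a$, and put $h(y):=\|a+y\|^p+\|a-y\|^p-2\|a\|^p$. We use \eqref{mix} with $v=0$, $\delta=\mu^2$, $\mu\to0$, and a fixed $w$ with $h(w)>0$.

If $p<2$, let $a$ be a point given by Alexandrov's theorem for $\|\cdot\|^p$. We get points $y$ with $\|y\|^p=O(\mu)$ and $h(y)\ge\mu h(w)-2\mu^2$. This contradicts $h(y)=O(|y|^2)$.

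If $p>2$, scale $|\cdot|$ and choose $a$ so that $|\cdot|\le\|\cdot\|$ and $|a|=\|a\|=1$. Then $h(y)\ge2(1+|y|^2)^{p/2}-2\ge p|y|^2$. The opposite signs give points $y$ with $h(y)=O(\mu)$ and $\|y\|^p\ge\mu\|w\|^p-\mu^2$, again a contradiction.
\end{remark}

\begin{remark}
In \cite{BB} the functions are written as $a_k\|x\|^2+2\langle b_k,x\rangle+c_k$. If the $b_k$ are read as linear functionals with a common nonzero null vector, the convexity proof of \cite{BB} works for any norm. One moves from $(1-\mu)v+\mu w$ along that vector until $q$ reaches $(1-\mu)q(v)+\mu q(w)$. For a general norm, however, such constraints no longer describe balls, and the class depends on the choice of origin.
\end{remark}

\section{Convexity of (GIS) in infinite dimensions}\label{infinite}

The finite dimension cannot be dropped from Theorem \ref{rigid}. This follows from a classical use of Lyapunov's theorem on the convexity of the range of an atomless vector measure, as in \cite{AP}.

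\begin{example}\label{bochner}
For every Banach space $Y\ne\{0\}$, the space $X=L_2([0,1];Y)$ has $(P_m)$ for all $m$. Indeed, given $v,w,z_k\in X$, consider the atomless $\R^{m+1}$-valued measure $\nu$ with components
\[
\nu_k(A):=\int_A\big(\|w(s)-z_k(s)\|_Y^2-\|v(s)-z_k(s)\|_Y^2\big)\,ds .
\]
Choose $A$ with $\nu(A)=\mu\,\nu([0,1])$. The function $y$ equal to $w$ on $A$ and to $v$ elsewhere satisfies $f_k(y)=(1-\mu)f_k(v)+\mu f_k(w)$ for all $k$. Taking for $Y$ a non-Euclidean plane, we obtain non-Euclidean norms on a separable Hilbert space which have $(P_m)$ for all $m$ and are arbitrarily close to the original norm.
\end{example}

With second order smoothness and one more constraint, rigidity holds in every dimension. The proof is short, because the additional ball can be used to keep $y$ near the origin.

\begin{theorem}\label{smooth}
Let $X$ be a real normed space with property $(P_3)$. Suppose that for each $a$ in a dense subset of $X$ there are a linear form $\ell$ and a quadratic form $Q$ with
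\[
q(a+y)=q(a)+\ell(y)+Q(y)+o(\|y\|^2)\quad\text{as }\|y\|\to0 .
\]
Then $X$ is an inner product space.
\end{theorem}
\begin{proof}
Fix such a point $a$. By homogeneity, for $t=1,2,3$,
\[
q(ta+y)=t^2q(a)+t\ell(y)+Q(y)+o(\|y\|^2).
\]
Hence $h(y):=q(y+a)-2q(y+2a)+q(y+3a)-2q(a)$ is $o(\|y\|^2)$. Let $w\in X$. Apply \eqref{mix} with $v=0$ and $\delta=\mu^2$ to the four functions $q(\cdot)$, $q(\cdot+a)$, $-2q(\cdot+2a)$, $q(\cdot+3a)$. We get $y_\mu$ with
\[
\|y_\mu\|^2\le\mu\|w\|^2+\mu^2,\qquad h(y_\mu)\le\mu h(w)+3\mu^2 .
\]
The first inequality gives $h(y_\mu)=o(\mu)$, and then the second gives $h(w)\ge0$. With $w=x-2a$ this is \eqref{para}, which extends to all $a$ by density.
\end{proof}

Together with Example \ref{bochner}, this recovers a result of Leonard and Sundaresan \cite{LS}: the norm of $L_2([0,1];Y)$ is twice Fr\'echet differentiable away from zero only if $Y$ is a Hilbert space.

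Without smoothness, an isomorphic obstruction remains. Its proof is the standard construction of a sequence from a type, see \cite{KM}.

\begin{theorem}\label{ell2}
A Banach space $X\ne\{0\}$ which has $(P_m)$ for all $m$ contains an isomorphic copy of $\ell_2$. In particular, $c_0$ and $\ell_p$, $1\le p<\infty$, $p\ne2$, have no equivalent norm with $(P_m)$ for all $m$.
\end{theorem}
\begin{proof}
Let $\|e\|=1$. For each $z$, $(1-\mu)q(z)+\mu q(z+e/\sqrt\mu)\to q(z)+1$ as $\mu\to0$. Apply \eqref{mix} with $v=0$ and $w=e/\sqrt\mu$, using each centre with both signs. It follows that for every finite $Z\subset X$ and $\delta>0$ there is $y$ with $|q(z+y)-q(z)-1|\le\delta$ for all $z\in Z$.

Let $V$ be a finite-dimensional subspace and let $\eps>0$. Take for $Z$ a fine net, containing $0$, of a large ball of $V$, and take $\delta$ small. Outside that ball use the triangle inequality and $q(y)\le1+\delta$. By homogeneity we obtain $y$ with
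\[
(1+\eps)^{-1}(q(z)+t^2)\le q(z+ty)\le(1+\eps)(q(z)+t^2),\qquad z\in V,\ t\in\R .
\]
Choose $y_j$ in this way for $V=\operatorname{span}\{y_1,\dots,y_{j-1}\}$ and $\eps=2^{-j}$. Then $(y_j)$ is equivalent to the unit vector basis of $\ell_2$. The last assertion holds because the spaces listed contain no copy of $\ell_2$.
\end{proof}

\section{Conclusions}

In finite dimensions, Theorem \ref{class} determines all norms and all numbers of constraints for which, under Slater's condition, \eqref{kkt} always characterizes the global minima of \eqref{BQ}. With one constraint the norm is irrelevant, and with two it must be Euclidean. In infinite dimensions the Hilbert structure is not necessary, but for twice Fr\'echet differentiable norms it follows from $(P_3)$. We do not know whether $(P_2)$ is enough in Theorem \ref{smooth}.

\end{document}
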